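# Mutual Knowledge and Regret Minimizing Equilibria in Binary-Action Games with Strict Type Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether agents can coordinate often depends on what they know about each other's knowledge. The standard analysis of this dependence is probabilistic. We ask what becomes of it in the finite games with *strict* type uncertainty of Hyafil and Boutilier, where agents have no probabilities and minimize maximum regret. Each agent has two actions. For two agents, we show that sure play of a risk-dominant action spreads, in every minimax-regret equilibrium, along any chain of types who know that it is risk dominant. Mutual knowledge of the payoffs is enough to sustain such an action. For supermodular games with $n$ agents, we characterize exactly how many levels of knowledge of the payoffs guarantee that an action is played in some equilibrium. This number is either infinite or at most $n+2\lfloor n/3\rfloor$, and the bound is attained for every $n$. If the game also has a potential, the number is finite only for actions played at a potential maximizer.

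## 1 Introduction

Software agents that must act together usually learn about one another by exchanging messages. A message can tell one agent that a joint plan is worthwhile, and an acknowledgment can tell the sender that this is known. Over an unreliable channel, however, no finite exchange produces common knowledge [3]. The designer of a protocol would therefore like to know how many levels of knowledge are enough.

For Bayesian agents the answer is discouraging. In a coordination game, any finite number of levels of knowledge of the payoffs is compatible with beliefs that rule out a given equilibrium [8, 15, 18]. Positive results need quantitative assumptions, such as a small prior probability of unusual payoffs [7]. The classical arguments for selecting an equilibrium likewise compare conditional probabilities [1, 11].

Hyafil and Boutilier [6] proposed a model with no probabilities over types. The common prior is a *set* of type profiles, and each type minimizes its maximum regret over the profiles it considers possible. This set need not be a product, so the model contains hierarchies of knowledge. In this paper, we ask how much of such a hierarchy an equilibrium needs. We consider finite type spaces and two actions per agent, and call the required number of levels the *depth*.

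For two agents, the answer is risk dominance. In a coordination game, a risk-dominant equilibrium needs only that each agent know both agents' payoffs. No finite level suffices for a risk-dominated one. We also obtain a version of the global games theorem [1] in which only a bound on the discrepancy between the agents' signals is known.

Our main results concern supermodular games with $n$ agents. We show that depth equals the least height of a tree of inequalities that we call a *certificate*. We then prove that a finite depth never exceeds $n+2\lfloor n/3\rfloor$, and that this bound is exact. So if that many levels do not guarantee that an action can be sustained, no finite number does. In potential games finite depth requires potential maximization, but in general it neither implies nor follows from Bayesian robustness.

Section 2 gives background. Section 3 defines depth and treats two agents. Section 4 develops certificates, proves the bound and its tightness, and works out several examples. We close with some open questions.

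## 2 Background

We recall the model, specialized to two actions, and the Bayesian results with which ours should be compared.

### 2.1 Games with Strict Type Uncertainty

There are $n\ge2$ agents, each with actions $A$ and $B$. A *strict game* [6] gives each agent $i$ a finite set of types $\Theta_i$, gives each type a utility function over action profiles, and specifies a *strict prior* $T\subseteq\times_i\Theta_i$. We take the sets $\Theta_i$ to be disjoint and assume that every type occurs in some profile of $T$. A type considers possible exactly those profiles of $T$ that contain it.

A strategy profile $\sigma$ assigns each type $t$ a probability $\sigma(t)$ of playing $A$. We write $\sigma(\theta)\in[0,1]^n$ for the play at $\theta\in T$, and compare vectors coordinatewise. The *gain* $D_t(p)$ is the expected utility of $A$ minus that of $B$, for type $t$, when the other agents mix independently according to $p\in[0,1]^n$. It does not depend on the coordinate of $t$'s own agent.

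### 2.2 Minimax-regret Equilibrium

Given $\sigma$, let $M_t$ and $m_t$ be the largest and smallest values of $D_t(\sigma(\theta))$ over the profiles $\theta\in T$ containing $t$. Write $z^+=\max(z,0)$. The max regret of playing $A$ with probability $y$ is

$$\max\{(1-y)M_t^+,\ y(-m_t)^+\}.$$

A minimizer is a *minimax best response*. The profile $\sigma$ is a *minimax-regret equilibrium* if every type plays one [6]; "equilibrium" of a strict game will always mean this. Multiplying a type's gain by a positive constant changes nothing. Define

$$W_t(y)=(1-y)M_t+y\,m_t .$$

**Lemma 1** *A probability $y$ is a minimax best response for $t$ iff $y>0$ implies $W_t(y)\ge0$ and $y<1$ implies $W_t(y)\le0$. If $W_t(x)\ge0$, some minimax best response is at least $x$.*

*Proof:* If $M_t>0>m_t$, the unique minimizer equates the two regrets and is the zero of $W_t$. If $M_t=m_t=0$, every $y$ is a minimizer. In the remaining cases the unique minimizer is $1$ if $m_t\ge0$, and $0$ if $M_t\le0$. Each case agrees with the stated condition. For the last claim, take the largest $y$ with $W_t(y)\ge0$. ∎

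**Lemma 2** *Let $\lambda$ be a strategy profile. Suppose that against every $\sigma\ge\lambda$, each type with $\lambda(t)>0$ has $W_t(\lambda(t))\ge0$. Then some equilibrium satisfies $\sigma\ge\lambda$.*

*Proof:* On the box $\{\sigma:\sigma\ge\lambda\}$, intersect each type's set of minimax best responses with $[\lambda(t),1]$. The result is nonempty by Lemma 1. Max regret is continuous in $(y,\sigma)$ and convex in $y$, so this correspondence has convex values and a closed graph. Kakutani's theorem gives a fixed point, as in the existence proof of [6]. ∎

### 2.3 Higher-order Uncertainty in Bayesian Games

Rubinstein [15] showed that a distant type with a dominant action can dictate play through a chain of beliefs. Carlsson and van Damme [1] showed that in $2\times2$ games with slightly noisy signals this effect selects the *risk-dominant* equilibrium [5]. Morris, Rob and Shin [11] gave conditions on beliefs under which an action spreads.

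Kajii and Morris [7] call an equilibrium *robust* if nearby behavior occurs in some equilibrium of every common-prior game whose payoffs are the given ones with sufficiently high probability. In generic binary-action supermodular games, the robust equilibria are exactly the monotone potential maximizers [12, 13]. In particular, the unique potential maximizer of a supermodular potential game is robust. We use these results only for comparison.

## 3 Knowledge under Strict Type Uncertainty

In this section we define depth and determine it for two-agent coordination games.

### 3.1 Definition

Fix a complete information game $G$ with gains $D_1,\dots,D_n$. In a strict game with the same agents, a type of agent $i$ is *normal* if its gain is $D_i$. Other types may have arbitrary utilities. Two types are *neighbors* if they occur together in a profile of $T$.

**Definition 1** The *level* of a type is its distance, in the graph of neighbors, from the nearest abnormal type. It is infinite if no abnormal type can be reached.

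Intuitively, a type of level at least 1 has the payoffs of $G$. A type of level at least 2 knows that everyone has them. A type of level at least 3 knows that everyone knows this. Infinite level corresponds to common knowledge.

**Definition 2** The *depth* $d_i(G)$ is the least integer $k\ge1$ such that every strict game has an equilibrium in which all types of agent $i$ of level at least $k$ play $A$ with probability 1. It is infinite if there is no such $k$.

Everything we prove applies equally to $B$, by exchanging the names of the actions.

Several earlier works bear on this definition. Halpern and Pass [4] observe that in a *symmetric* $2\times2$ coordination game the pure regret-minimizing action is the risk-dominant one. That observation involves no hierarchy of knowledge and fails for asymmetric games. Other equilibrium concepts based on regret appear in [14, 16]. Ui [17] studies global games with sets of priors and maxmin agents, where ambiguity favors actions with constant payoffs. Gossner and Veiel [2] ask how many orders of rationalizable behavior an analyst should elicit from Bayesian agents. We know of no earlier study of the levels of knowledge that minimax-regret equilibria require.

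### 3.2 Risk Dominance without Probabilities

Let $n=2$. For a type $t$, let $\alpha_t$ be its gain when the opponent plays $A$, and $-\beta_t$ its gain when the opponent plays $B$. A profile $(s,t)$ *favors $A$* if

$$\alpha_s>0,\qquad\alpha_t>0,\qquad\alpha_s\alpha_t>\beta_s^+\beta_t^+ .$$

When $(A,A)$ and $(B,B)$ are both strict equilibria, this is the Harsanyi–Selten condition for risk dominance of $(A,A)$. Let $K$ be the set of types all of whose profiles favor $A$.

**Theorem 1** *In any two-agent strict game:*

*(a) some equilibrium has $\sigma(t)=1$ for all $t\in K$;*

*(b) in every equilibrium, if $t\in K$ has a neighbor who plays $A$ with probability 1, then $\sigma(t)=1$.*

*Proof:* For each type with $\alpha_t>0$, rescale so that $\alpha_t+\beta_t^+=1$, and put $c_t=\beta_t^+<1$. Its gain against a probability $q$ of $A$ is then at least $q-c_t$. A profile $(s,t)$ that favors $A$ has $c_s+c_t<1$.

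(a) Let $\lambda=1$ on $K$, let $\lambda(s)=1-c_s$ for every $s\notin K$ with a neighbor in $K$, and let $\lambda=0$ elsewhere. Take $\sigma\ge\lambda$. Each neighbor $s$ of a type $t\in K$ plays at least $1-c_s\ge c_t$, so $W_t(1)=m_t\ge0$. Such a neighbor has $M_s\ge1-c_s$ and $m_s\ge-c_s$, so $W_s(1-c_s)\ge0$. Apply Lemma 2.

(b) Suppose $p=\sigma(t)<1$. Let $s$ be a neighbor at which $m_t$ is attained, and let $q=\sigma(s)$. By hypothesis $M_t\ge1-c_t$, so Lemma 1 gives

$$0\ge W_t(p)\ge(1-p)(1-c_t)+p(q-c_t)=1-c_t-p(1-q).$$

In particular $q<1$. Since $t$ is a neighbor of $s$, we have $M_s\ge p-c_s$. Lemma 1 now gives

$$0\ge W_s(q)\ge(1-q)(p-c_s)-q\,c_s=p(1-q)-c_s .$$

Adding the two inequalities yields $c_s+c_t\ge1$, a contradiction. ∎

The proof uses two features of the model. First, the prior is common, so whenever $t$ considers $s$ possible, $s$ considers $t$ possible. Second, agents hedge by mixing. Had we allowed only pure strategies, with $c_1=0.2$ and $c_2=0.6$, then agent 1 would choose $A$ and agent 2 would choose $B$ whenever both opposing actions were possible. The spread of $A$ could stop at such a pair.

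**Corollary 1** *Let $D_1(p)=p_2-c_1$ and $D_2(p)=p_1-c_2$, with $c_1,c_2\in(0,1]$. Both depths are 2 if $c_1+c_2\le1$, and both are infinite otherwise.*

*Proof:* Neither depth is 1, since a normal type whose only neighbor has $B$ strictly dominant plays $B$. If $c_1+c_2\le1$, the proof of part (a) applies with the types of level at least 2 in place of $K$. Otherwise, let the graph of neighbors be an arbitrarily long path. Make all types normal except one endpoint, for which $B$ is strictly dominant. Every profile favors $B$, so by part (b) all types play $B$ in every equilibrium. ∎

### 3.3 Global Games

Let $X$ be a compact metric space of signals. Suppose each agent's utilities are continuous functions of its own signal. An *$\varepsilon$-game* takes both type sets to be copies of a finite set $Z\subseteq X$ that comes within $\varepsilon/3$ of every point of $X$. Its prior consists of all pairs of signals at distance at most $\varepsilon$.

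**Corollary 2** *Suppose a continuous path in $X$ joins $x$ to a signal at which $A$ is strictly dominant for some agent, and that $(z,z)$ favors $A$ for every $z$ on the path. For all sufficiently small $\varepsilon$, in every equilibrium of every $\varepsilon$-game, both agents play $A$ with probability 1 at all signals within $\varepsilon/3$ of $x$.*

*Proof:* Favoring $A$ is an open condition and the path is compact. So for small $\varepsilon$, all types with signals within $\varepsilon/3$ of the path lie in $K$. Choose points along the path at consecutive distances at most $\varepsilon/3$, and replace each by a signal of $Z$ within $\varepsilon/3$ of it. Consecutive signals are at most $\varepsilon$ apart, and the two types with the same signal are neighbors. We thus get a chain of neighbors in $K$ from a type with $A$ strictly dominant to any type in the statement. Apply Theorem 1(b) along it. ∎

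## 4 Supermodular Games

We now allow any number of agents. Throughout this section $G$ is *supermodular*: every $D_i$ is nondecreasing. Abnormal types remain unrestricted.

### 4.1 Certificates

In Theorem 1(a), a type that is committed to $A$ forces its neighbors to hedge, and their hedging justifies the commitment. With more agents, a type that hedges can in turn force further types to hedge. We record this reasoning in a tree.

**Definition 3** A *hedging tree* is a finite rooted tree in which each node $v$ has an agent $i(v)$ and a vector $p^v\in[0,1]^n$. Write $x_v=p^v_{i(v)}$. Node $v$ has one child for each agent $j\ne i(v)$ with $p^v_j>0$, and no other children. That child $w$ has $i(w)=j$ and $x_w=p^v_j$, and satisfies

$$(1-x_w)\,D_j(p^v)+x_w\,D_j(p^w)\ge0. \qquad (1)$$

The *height* is the number of nodes on a longest branch. A *certificate for $i$* is a hedging tree whose root $r$ has $i(r)=i$, $x_r=1$ and $D_i(p^r)\ge0$.

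Intuitively, $p^w$ is a lower bound on play at *every* profile that $w$ considers possible, while $p^v$ is a lower bound at *some* such profile. Note that increasing $x_r$ preserves the property of being a hedging tree.

**Theorem 2** *In a supermodular game, $d_i$ is the least height of a certificate for $i$, and is infinite if there is none. Moreover:*

*(a) every strict game has an equilibrium in which, for all agents $i$ of finite depth at once, the types of $i$ of level at least $d_i$ play $A$ with probability 1;*

*(b) for every integer $k$ with $1\le k<d_i$, there is a strict game in which some type of $i$ of level $k$ plays $B$ with probability 1 in every equilibrium.*

*Proof:* Let $h_i$ be the least height of a certificate for $i$. It suffices to prove (a) and (b) with $h_i$ in place of $d_i$.

(a) Fix a shortest certificate for each agent that has one. We assign their nodes to types as *roles*, allowing a type to have several roles.

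- Each type of $i$ of level at least $h_i$ receives the root of $i$'s certificate.
- If $t$ has role $v$ and $\theta\in T$ contains $t$, then each child $w$ of $v$ is a role of $\theta_{i(w)}$.

Levels of neighbors differ by at most one, so every type with a role is normal. Let $\lambda(t)$ be the largest $x_v$ over the roles $v$ of $t$, or 0 if there are none.

Take $\sigma\ge\lambda$. By construction, $\sigma(\theta)\ge p^v$ whenever $\theta$ contains a type with role $v$. Let $t$ be a type of agent $j$ with a role $w$ attaining $\lambda(t)$. Then $m_t\ge D_j(p^w)$. If $w$ is a root, this gives $W_t(1)\ge0$. Otherwise $t$ shares a profile with a type whose role is the parent $v$ of $w$. Hence $M_t\ge D_j(p^v)$, and Eq. (1) gives $W_t(x_w)\ge0$. Apply Lemma 2.

(b) Begin with a type $t_0$ of agent $i$, of generation 0. For each type $t$ of generation $g<k$, add to $T$ a profile $\theta^t$ consisting of $t$ and $n-1$ new types of generation $g+1$. Types of generation $k$ have $B$ strictly dominant and all others are normal, so $t_0$ has level $k$.

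Fix an equilibrium $\sigma$. We claim that each type $t$ of generation $g<k$ has a hedging tree of height at most $k-g$ whose root $r$ has $t$'s agent, $x_r=\sigma(t)$ and $p^r\ge\sigma(\theta^t)$. For $g=k-1$ a single node will do.

For smaller $g$, let $s\ne t$ be the type of agent $j$ in $\theta^t$. If $\sigma(s)=0$, put $p^r_j=0$. Otherwise attach below $r$ the tree already built for $s$, with root $w$, as follows.

- If $D_j(p^w)\ge0$, increase $x_w$ to 1 and put $p^r_j=1$. Then Eq. (1) holds.
- If $D_j(p^w)<0$, put $p^r_j=\sigma(s)$. The type $s$ lies only in $\theta^t$ and $\theta^s$, and its gain at $\theta^s$ is at most $D_j(p^w)<0$. Since $W_s(\sigma(s))\ge0$, the value $M_s$ must be attained at $\theta^t$. Thus $M_s\le D_j(p^r)$ and $m_s\le D_j(p^w)$, and Eq. (1) follows.

This proves the claim. Now $t_0$ lies in only one profile. If $\sigma(t_0)>0$, its gain there is nonnegative, and increasing $x_r$ to 1 turns its tree into a certificate of height at most $k$. So $k<h_i$ forces $\sigma(t_0)=0$. ∎

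The game in part (b) also shows why finite depth has no useful Bayesian counterpart. Give $\theta^t$ probability proportional to $R^g$, where $g$ is the generation of $t$ and $R$ is large. Each normal type is then nearly sure that it faces the next generation. Whenever all-$B$ is a strict Nash equilibrium of $G$, backward induction makes every Bayesian type play $B$, whatever $k$ is.

### 4.2 Bounding the Depth

Theorem 2 places no limit on the height of a certificate. We now determine the exact limit. Let

$$f(n)=n+2\lfloor n/3\rfloor .$$

**Theorem 3** *In a binary-action supermodular game with $n$ agents, every depth is either infinite or at most $f(n)$. For each $n$, some such game has an agent of depth exactly $f(n)$.*

It follows that depth is computable for rational payoffs. Only finitely many shapes of tree need to be tested, and each gives a finite system of polynomial inequalities.

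We prove the upper bound here and tightness in Section 4.3. For the inductions we also allow one-agent games, whose depth we define by certificates. The key fact is that an agent cannot appear below itself in a hedging tree without already having a certificate.

**Lemma 3** *Let a hedging tree have height $k$ and root agent $i$, and let $e$ be the coordinatewise maximum of its vectors.*

*(a) There is a hedging tree of height at most $k$ with root agent $i$ and root vector $e$, obtained by attaching proper subtrees of the given tree to a new root.*

*(b) If $j$ is the agent of a non-root node, then $D_j(e)\ge0$.*

*(c) If $i$ is the agent of a non-root node, then $d_i\le k$.*

*Proof:* (a) Let $j\ne i$ and $e_j>0$. A node attaining $e_j$ either has agent $j$ or has a child with agent $j$ and the same $j$-th coordinate. So some non-root node $w$ has $i(w)=j$ and $x_w=e_j$. Attach a copy of its subtree to the new root. Eq. (1) persists because $e$ dominates the vector of the old parent of $w$.

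(b) The left side of Eq. (1) is an average of two numbers that are at most $D_j(e)$.

(c) Increase $e_i$ to 1 in the tree from (a). By (b), the result is a certificate. ∎

**Lemma 4** *If some agent has finite depth, there is a nonempty set $S$ of agents with $d_j\le f(|S|)$ for all $j\in S$.*

*Proof:* Among the certificates of all agents, take one of least height $k$. Let $i$ be its root agent, $S$ the set of agents that occur in it, and $e$ the vector of Lemma 3. The support of $e$ is $S$, and $D_j(e)\ge0$ for all $j\in S$. If $|S|=1$, then $k=1$ and we are done.

Suppose $|S|=2$. By minimality no agent has a certificate of height 1, so $D_j(0)<0\le D_j(e)$ for both $j\in S$. Fixing all other agents at $B$ therefore gives, after rescaling, a game of the form in Corollary 1. Our tree is a certificate in that game. By Corollary 1 and Theorem 2, both agents have certificates of height 2 there, and these are also certificates in $G$.

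Suppose $|S|\ge3$. The non-root nodes on any branch have distinct agents. Otherwise Lemma 3(c), applied to a proper subtree, would give a certificate shorter than $k$. Hence $k\le|S|+1$.

For $j\in S\setminus\{i\}$, form a root with agent $j$ and vector $e$, with $e_j$ increased to 1. For agent $i$, attach the original certificate; this is valid because $e_i=1$. For the remaining agents of $S$, attach the subtrees used in Lemma 3(a). Since $D_j(e)\ge0$, this is a certificate for $j$. Its height is at most $k+1\le|S|+2\le f(|S|)$. ∎

Let $G/S$ denote the game among the agents outside $S$ when those in $S$ are fixed at $A$.

**Lemma 5** *For nonempty $S$ and $i\notin S$,*

$$d_i(G/S)\le d_i(G)\le d_i(G/S)+\max_{j\in S}d_j(G).$$

*Proof:* Given a certificate in $G$, delete the nodes of agents in $S$ together with their subtrees, and drop the coordinates in $S$. By monotonicity the result is a certificate in $G/S$. Conversely, given a certificate in $G/S$, set the coordinates in $S$ to 1, and attach to each node a shortest certificate for each $j\in S$. ∎

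*Proof of the upper bound in Theorem 3:* We use induction on $n$. Let $d_i$ be finite and take $S$ from Lemma 4. If $i\in S$, then $d_i\le f(|S|)\le f(n)$. Otherwise $d_i(G/S)$ is finite by Lemma 5, so by induction it is at most $f(n-|S|)$. Lemma 5 then gives $d_i\le f(n-|S|)+f(|S|)\le f(n)$. ∎

### 4.3 Tightness

We first find three agents who need five levels, and then show that depths can be added.

**Lemma 6** *Agent 1 has depth 5 in the game*

$$D_1=p_3-0.975,\qquad D_2=p_1+0.05\,p_3-0.1,\qquad D_3=p_2-0.1 .$$

*Proof:* Table 1 gives a certificate of height 5. Its root has $D_1=0.025$.

| Node | Parent | Agent | Vector | Left side of Eq. (1) |
|---|---|---|---|---|
| $v_1$ | none | 1 | $(1,\ 0,\ 1)$ | |
| $v_2$ | $v_1$ | 3 | $(0.12,\ 0.25,\ 1)$ | 0.15 |
| $v_3$ | $v_2$ | 2 | $(0,\ 0.25,\ 0)$ | 0.0275 |
| $v_4$ | $v_2$ | 1 | $(0.12,\ 0.5,\ 0.8)$ | 0.001 |
| $v_5$ | $v_4$ | 3 | $(0,\ 0,\ 0.8)$ | 0 |
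| $v_6$ | $v_4$ | 2 | $(0,\ 0.5,\ 0.8)$ | 0 |
| $v_7$ | $v_6$ | 3 | $(0,\ 0,\ 0.8)$ | 0 |

Table 1: A certificate for agent 1.

We rule out a shorter certificate in three steps.

First, consider a non-root node of agent 1 with vector $(x,y,z)$, whose subtree has height at most 2. We claim that $x\le0.025$. Eq. (1) at this node implies $1-x+xz\ge0.975$, that is, $x(1-z)\le0.025$. So it suffices to show that $z=0$. Suppose $z>0$. The node's children are leaves, so Eq. (1) for agent 3 gives $(1-z)y\ge0.1$. Then $y>0$, and Eq. (1) for agent 2 gives $(1-y)(x+0.05z)\ge0.1$. Multiplying and using $y(1-y)\le1/4$, we get $(1-z)(x+0.05z)\ge0.04$. Hence

$$x(1-z)\ge0.04-0.05/4=0.0275,$$

a contradiction.

Second, consider a hedging tree of height at most 3 with root agent 3. By the first step, all its vectors have $p_1\le0.025$, and so $D_2<0$ at all of them. By Eq. (1) the tree has no node of agent 2. Its root vector therefore has $p_2=0$.

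Finally, suppose agent 1 has a certificate of height at most 4, with root vector $p$. Then $p_3\ge0.975$. By the second step, Eq. (1) at the root's child of agent 3 reads $(1-p_3)p_2\ge0.1$. This is impossible. ∎

**Lemma 7** *Let $G$ and $H$ be supermodular games on disjoint sets of agents $N$ and $N'$. Suppose $a\in N$ has finite depth $k$ in $G$, and $b\in N'$ has finite depth $k'$ in $H$. Then $b$ has depth $k+k'$ in some supermodular game on $N\cup N'$.*

*Proof:* For $L>0$, define a supermodular game $G_L$ in which the agents of $N$ keep their gains, and each $j\in N'$ has its gain in $H$ reduced by $L(1-p_a)$. Certificates in $G$ remain certificates in $G_L$, and those in $H$ remain certificates in $G_L/\{a\}$. By Lemma 5, $d_b(G_L)\le k+k'$.

Suppose that for arbitrarily large $L$, agent $b$ has a certificate in $G_L$ of height less than $k+k'$. Pass to a sequence $L\to\infty$ along which the tree and its agent labels are fixed and all vectors converge. Call a node *live* if it and all its ancestors $v$ have agents in $N'$ and $\lim x_v>0$.

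Gains in $G_L$ are bounded above uniformly in $L$. So at a live node $v$, Eq. (1) or the root condition bounds the gain of $i(v)$ at $p^v$ from below, uniformly for large $L$. This forces $p^v_a\to1$.

Gains in $H$ are at least those in $G_L$. Hence the live nodes, with their limit vectors restricted to $N'$, form a certificate for $b$ in $H$. Some live node is therefore the $k'$-th node on its branch. It has a child $w$ of agent $a$ with $x_w\to1$, and the subtree at $w$ has height less than $k$.

Within that subtree, delete every node whose agent is in $N'$ or whose $x$-value tends to 0, together with its descendants. The limit vectors, restricted to $N$, form a hedging tree in $G$. Eq. (1) at $w$ gives $D_a(\lim p^w)\ge0$, so this tree is a certificate for $a$. This contradicts $d_a(G)=k$. ∎

*Proof of tightness in Theorem 3:* Write $n=3q+r$ with $0\le r\le2$. Use Lemma 7 to combine $q$ copies of the game in Lemma 6 with $r$ one-agent games of positive gain. Some agent then has depth $5q+r=f(n)$. ∎

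### 4.4 Potential Games

A *potential* [9] is a function $\phi$ on action profiles, extended multilinearly to $[0,1]^n$, with $D_i(p)=\phi(1,p_{-i})-\phi(0,p_{-i})$ for all $i$. The game in Corollary 1 has potential $p_1p_2-c_1p_1-c_2p_2$. Its depths are finite exactly when $(A,A)$ maximizes this function. One direction of that equivalence extends to any number of agents.

**Theorem 4** *In a supermodular potential game, there is a pure potential maximizer at which every agent of finite depth plays $A$.*

The proof switches agents to $A$ one after another, in the spirit of sequential obedience [10].

*Proof:* Choose a pure maximizer whose set $R$ of agents playing $A$ is maximal under inclusion. In $G/R$ we then have $\phi(\pi)<\phi(0)$ for every vector $\pi\ne0$. If an agent outside $R$ had finite depth, $G/R$ would have a certificate, by Lemma 5. It therefore suffices to show that a supermodular potential game with a certificate has some $\pi\ne0$ with $\phi(\pi)\ge\phi(0)$.

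Take a certificate of least height among all agents. We first arrange that each vector dominates all vectors below it. To do so, apply Lemma 3(a) to the whole tree, then to the subtree at each child of the new root, and so on downward. By Lemma 3(c) and minimality, the agent of a non-root node $w$ does not recur below $w$. So the operation at $w$ leaves $x_w$ unchanged, can only increase $p^w$, and keeps $p^w$ below its parent's vector. The tree remains a certificate.

Start from $\pi=0$ and traverse the tree depth first, processing each node after its descendants. At a node $v$ of agent $j$:

1. If $\pi_j=0$, set $\pi_j=x_v$ and call $v$ *open*.
2. For each open child $w$ of $v$, increase $\pi_{i(w)}$ from $x_w$ to 1 and call $w$ *closed*.

At most one node of each agent is ever opened, so step 2 is well defined.

We claim that $\pi\ge p^v$ after step 1. For the coordinates of the children of $v$, this holds by induction. For coordinate $j$, it is clear if $v$ was just opened or $\pi_j=1$. Otherwise $\pi_j=x_w$ for an open node $w$ of agent $j$. The parent $u$ of $w$ has not been processed, so it is an ancestor of $v$, and $x_w=p^u_j\ge p^v_j$. This proves the claim.

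By the claim, opening a non-root node $w$ of agent $j$ adds at least $x_wD_j(p^w)$ to $\phi(\pi)$. Closing it at its parent $v$ adds at least $(1-x_w)D_j(p^v)$. The sum is nonnegative by Eq. (1). If the root is opened, this also adds a nonnegative amount. So the final vector has $\phi(\pi)\ge\phi(0)$, and it is nonzero because it dominates the root vector. ∎

### 4.5 Examples

Certificates give exact thresholds in some familiar games, shown in Table 2. They are stricter than the thresholds for potential maximization. Thus the converse of Theorem 4 fails with three or more agents, and Bayesian robustness does not imply finite depth.

| Game | Gain $D_i(p)$ | Finite depth iff | All-$A$ maximizes the potential iff |
|---|---|---|---|
| Unanimity, $n\ge3$ | $\prod_{j\ne i}p_j-c$ | $c\le\dfrac{(n-2)^{n-2}}{(n-1)^{n-1}}$ | $c\le\dfrac1n$ |
| Linear, $n\ge5$ | $\frac1{n-1}\sum_{j\ne i}p_j-c$ | $c\le\dfrac{n-1}{4(n-2)}$ | $c\le\dfrac12$ |

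Table 2: Thresholds on the cost $c>0$ of playing $A$.

**Proposition 1** *In each game of Table 2, all depths are 2 if the bound in the third column holds, and all are infinite otherwise.*

*Proof:* Write $D_i(p)=F(p_{-i})-c$. Since $F(0)=0$, any certificate has height at least 2. So it has a node that has children, all of them leaves. Let $a$ be the largest $x$-value among these children. Eq. (1) for that child implies

$$c\le(1-a)F(1,a,\dots,a). \qquad (2)$$

The right side is maximized at $a=\frac{n-2}{n-1}$ in the unanimity game, and at $a=\frac{n-3}{2(n-2)}$ in the linear game. The maxima are the stated bounds.

Conversely, take a root with $n-1$ leaves, all having the maximizing value $a$. Eq. (1) is then Eq. (2). In the stated ranges of $n$, the value $F(a,\dots,a)$ is at least the right side of Eq. (2). So this tree is a certificate. ∎

Finite depth does not imply Bayesian robustness either. Consider three agents with $D_i(p)=p_{i-1}-3/8$, with indices modulo 3. The root vector $(5/8,\,2/5,\,1)$ with two leaves is a certificate for agent 3. By symmetry every depth is 2.

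However, a construction in the style of [7] eliminates all-$A$. Give state $m\ge0$ probability $\varepsilon(1-\varepsilon)^m$. Let agent $i$ observe which block $\{m,m+1,m+2\}$, with $m\equiv i\pmod3$ and $m\ge-2$, contains the state. Make $B$ strictly dominant on blocks containing 0, so that payoffs change with probability at most $3\varepsilon$. An agent whose block starts at $m\ge1$ assigns probability at least $2/3$ to its predecessor's block starting at $m-1$. Since $1/3<3/8$, induction shows that $B$ is played everywhere.

## 5 Concluding Remarks

We have studied how much knowledge minimax-regret equilibria need in finite binary-action games. With two agents, hedging and a common strict prior are enough to produce risk dominance. In supermodular games with $n$ agents, certificates determine the number of levels required, and levels beyond $n+2\lfloor n/3\rfloor$ add nothing to the worst-case guarantee.

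Several questions remain open. Our arguments use the form of the best response in Lemma 1, and we do not know whether finite depth can be bounded in terms of the size of the game when agents have three or more actions. Certificates may have exponentially many nodes, so the complexity of computing depth is also of interest. Finally, depth guarantees play in *some* equilibrium. Theorem 1(b) gives a conclusion about every equilibrium for two agents, and it would be useful to know which strict priors allow the same with more agents.
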